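# On the Size of Level Sets in Reproducing Kernel Hilbert Spaces on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let \(K\) be an analytic translation-invariant kernel on the real line which equals one on the diagonal and decays to zero. We ask how many times a function of given norm in its reproducing kernel Hilbert space can take a non-zero value. If \(K\) is given by a Pólya frequency function, we answer this exactly. The squared norms of the constant function one on sets of \(N\ge2\) points fill the interval \((\lambda_N,N)\), where \(1/\lambda_N\) is a Christoffel function of the spectral measure at zero. For the Gaussian kernel it follows that \(f(x)=\alpha\neq 0\) has fewer than \(\frac{\pi}{2}(\|f\|_K/\alpha)^4+\frac12\) solutions, and \(\pi/2\) is optimal. We also obtain sharp asymptotics for a class of kernels which includes the inverse quadratic.

## 1 Introduction

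Many smooth kernels used in statistics and machine learning induce a reproducing kernel Hilbert space (RKHS) that contains no non-zero constants. This was shown for the Gaussian kernel by Steinwart et al. (2006), and extended to polynomials by Minh (2010) and to moment-determinate spectral measures by Dette and Zhigljavsky (2021). Karvonen (2021) isolated two mechanisms behind the phenomenon; see also Karvonen (2026). Decay of the kernel prevents a function from being equal to one on points which drift apart, and analyticity prevents this on points which accumulate.

Every infinite subset of the real line is subject to one of these mechanisms. A function in the RKHS of an analytic and decaying translation-invariant kernel therefore takes each non-zero value finitely many times. It is natural to ask how many. Equivalently, how small can
\[
\|1\|_{H_K(\Omega)}^2=\mathbf 1^{\mathsf T}\big(K(x_i,x_j)\big)_{i,j\le N}^{-1}\,\mathbf 1 \tag{1.1}
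\]
be when \(\Omega=\{x_1,\dots,x_N\}\) is an arbitrary set of \(N\) real numbers?

The quantity (1.1) is the reciprocal variance of the best linear unbiased estimator of the mean of a process with covariance \(K\). It is also known as the effective sample size (Vallejos and Osorio, 2014) and as the magnitude of the kernel matrix (Leinster, 2013). The closest results we know of concern particular designs. Xu and Stein (2017) found that for the Gaussian kernel it grows as \(\sqrt N\) on equispaced points of an interval. Dette and Zhigljavsky (2021) replaced the function values by derivatives at one point and identified the resulting variance with a Christoffel function, \(1/\lambda_N\) in our notation. Estimates valid for all designs in a bounded interval are available for Gaussian conditional variances and Gram determinants (Karvonen and Oates, 2026; Pramanick and Karvonen, 2026). The extremal problem for (1.1) does not seem to have been considered.

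In this note we solve it for every analytic Pólya frequency kernel with \(K(x,x)=1\). Theorem 2.7 states that
\[
\lambda_N<\|1\|^2_{H_K(\Omega)}<N
\]
for every set \(\Omega\subset\mathbb R\) of \(N\ge 2\) points and that all intermediate values occur. The two mechanisms above thus give the two extremes, with the lower bound approached by coalescing points and the upper bound by points which drift apart. Both inequalities can fail for other kernels. However, Theorem 2.10 shows that coalescence is still asymptotically extremal for non-negative integrable kernels whose spectral density is positive and decays at an exact exponential rate.

Counting zeros by total positivity and splitting a multiple node are classical devices in the theory of optimal quadrature (Barrar et al., 1974; Barrar and Loeb, 1976). Our lower bound rests on a further observation. By translation invariance, a critical configuration with two or more nodes can be improved by moving neighbouring nodes in opposite directions.

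## 2 Results

Throughout, \(K(x,y)=\Phi(x-y)\) is a positive-semidefinite kernel on \(\mathbb R\) such that
\[
\Phi \text{ is even and real analytic},\qquad \Phi(0)=1,\qquad \lim_{x\to\infty}\Phi(x)=0. \tag{2.1}
\]
Its RKHS is \(H_K(\mathbb R)\), with inner product \(\langle\cdot,\cdot\rangle_K\) and norm \(\|\cdot\|_K\). By Bochner's theorem \(\Phi(x)=\int e^{ix\xi}\,d\mu(\xi)\) for a symmetric probability measure \(\mu\). By (2.1) this measure has finite moments and no atoms.

Write \(k_x=K(\cdot,x)\) and \(k_x^{(l)}=\partial_x^lk_x\), so that \(f^{(l)}(x)=\langle f,k_x^{(l)}\rangle_K\). The bound
\[
|f^{(l)}(x)|\le\|f\|_K\,|\Phi^{(2l)}(0)|^{1/2} \tag{2.2}
\]
shows that every \(f\in H_K(\mathbb R)\) is analytic (Sun and Zhou, 2008). Being a uniform limit of linear combinations of translates of \(\Phi\), every such \(f\) vanishes at infinity. The correspondence
\[
k_x^{(l)}\mapsto(i\xi)^le^{ix\xi} \tag{2.3}
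\]
is an isometry into \(L^2(\mu)\). As \(\mu\) has no atoms, the functions \(k_x^{(l)}\) are linearly independent.

All derivatives of \(\Phi\) are bounded. The Landau–Kolmogorov inequality \(\|u^{(l)}\|_\infty\le C\|u\|_\infty^{1-l/n}\|u^{(n)}\|_\infty^{l/n}\) on a half-line, with \(n=4l\), therefore gives
\[
|\Phi^{(l)}(L)|\le C_l\sup_{x\ge L}|\Phi(x)|^{3/4}. \tag{2.4}
\]

### 2.1 General Kernels

We allow points to be repeated. A *configuration* is a vector \(X=(x_1,\dots,x_N)\in\mathbb R^N\). Its *nodes* are its distinct entries \(z_1<\dots<z_r\), with multiplicities \(\nu_1,\dots,\nu_r\). We say that \(f=1\) on \(X\) if \(1-f\) has a zero of order at least \(\nu_j\) at each \(z_j\). Define
\[
M(X)=\min\{\|f\|_K^2: f=1\text{ on }X\}\qquad\text{and}\qquad m_N=\inf_{X\in\mathbb R^N}M(X).
\]
For distinct points \(M(X)\) equals (1.1).

Let \(V(X)\) be the span of the functions \(k_{z_j}^{(l)}\) for \(0\le l<\nu_j\). Ordered lexicographically in \((j,l)\), they form its *standard basis*. The unique minimiser \(f_X\) is the only element of \(V(X)\) that equals one on \(X\).

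The divided differences \(k[x_1],\dots,k[x_1,\dots,x_N]\) of \(x\mapsto k_x\) form the *Newton basis* of \(V(X)\). By the Hermite–Genocchi formula they depend smoothly on \(X\in\mathbb R^N\). If \(\Gamma(X)\) is their Gram matrix, then \(M(X)=(\Gamma(X)^{-1})_{11}\). Hence \(M\) is smooth on \(\mathbb R^N\). It is invariant under permutations and translations.

For \(u\in V(X)\), let \(s(u)\) be the sum of the coefficients of \(k_{z_1},\dots,k_{z_r}\) in the standard basis. Then \(\langle f_X,u\rangle_K=s(u)\), and expanding \(\|f_X-u\|_K^2\) gives
\[
M(X)\ge 2s(u)-\|u\|_K^2,\quad\text{with equality for }u=f_X. \tag{2.5}
\]

Suppose that all entries of \(X\) are zero, and let \(p_0,p_1,\dots\) be the orthonormal polynomials of \(\mu\). The image \(F_N\) of \(f_X\) under (2.3) is the polynomial of degree less than \(N\) such that \(\int F_N(\xi)\xi^l\,d\mu(\xi)=\delta_{l0}\) for \(l<N\). Therefore
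\[
F_N(\xi)=\sum_{n=0}^{N-1}p_n(0)p_n(\xi)\qquad\text{and}\qquad \lambda_N:=M(0,\dots,0)=\sum_{n=0}^{N-1}p_n(0)^2, \tag{2.6}
\]
which is essentially the computation of Dette and Zhigljavsky (2021).

**Lemma 2.1.** *Suppose that \(X^n\in\mathbb R^N\) is the union of configurations \(Y_1^n,\dots,Y_q^n\), where \(Y_i^n-t_i^n\to Y_i\) and \(|t_i^n-t_j^n|\to\infty\) for \(i\ne j\). Then \(M(X^n)\to\sum_iM(Y_i)\). Every sequence in \(\mathbb R^N\) has a subsequence of this form.*

**Proof.** For large \(n\) the Newton bases of the \(V(Y_i^n)\) together form a basis of \(V(X^n)\). The diagonal blocks of its Gram matrix converge to the invertible matrices \(\Gamma(Y_i)\). The other blocks tend to zero by the Hermite–Genocchi formula and (2.4). This proves the first claim. For the second, order the entries, pass to a subsequence along which each gap converges in \([0,\infty]\), and cut at the gaps whose limit is infinite. \(\square\)

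In particular, \(m_{N_1+N_2}\le m_{N_1}+m_{N_2}\). Clearly \(m_N\) is also non-decreasing. The two arguments of Karvonen (2021) combine to show that it is unbounded.

**Proposition 2.2.** *If (2.1) holds, then \(m_N\to\infty\).*

**Proof.** Suppose that \(m_N<C\) for all \(N\). By continuity of \(M\), there are functions \(f_N\) with \(\|f_N\|_K^2\le C\) which equal one on sets \(\Omega_N\) of \(N\) distinct points. Fix an integer \(q>2C\) and \(L\) such that \(|\Phi|\le1/q\) on \([L,\infty)\). If \(\Omega_N\) contained points \(y_1,\dots,y_q\) at mutual distances at least \(L\), we would have
\[
q^2=\Big\langle f_N,\sum_ik_{y_i}\Big\rangle_K^2\le 2Cq,
\]
which is false. Thus \(\Omega_N\) is covered by \(q\) intervals of length \(2L\).

Consequently, some interval of length \(N^{-1/2}\) contains a number of points of \(\Omega_N\) that tends to infinity. Translate so that this interval contains the origin. Rolle's theorem and (2.2) give \((1-f_N)^{(l)}(0)\to0\) for every \(l\). A weak limit point of \((f_N)\) is then identically one by analyticity, although it must vanish at infinity. \(\square\)

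**Lemma 2.3.** *Let \(X\) be a local minimum or maximum of \(M\), and let \(c_j\) be the coefficient of \(k_{z_j}^{(\nu_j-1)}\) in \(f_X\). Then \(c_jf_X^{(\nu_j)}(z_j)=0\) for every \(j\).*

**Proof.** Obtain \(X_t\) from \(X\), and \(u_t\in V(X_t)\) from the standard expansion of \(f_X\), by replacing \(z_j\) with \(z_j+t\). Then \(s(u_t)\) is constant, so by (2.5) the smooth function \(M(X_t)+\|u_t\|_K^2\) has a minimum at \(t=0\). Because \(f_X^{(l)}(z_j)=0\) for \(1\le l<\nu_j\),
\[
0=\frac{d}{dt}M(X_t)\Big|_{t=0}=-\frac d{dt}\|u_t\|_K^2\Big|_{t=0}=-2c_jf_X^{(\nu_j)}(z_j).\qquad\square
\]

### 2.2 Totally Positive Kernels

A non-zero integrable function \(\Phi\) is a *Pólya frequency function* if \(\det(\Phi(x_i-y_j))_{i,j\le n}\ge0\) whenever \(x_1<\dots<x_n\) and \(y_1<\dots<y_n\). We use two classical facts.

First, by Schoenberg (1951), an even continuous integrable function is a Pólya frequency function if and only if
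\[
\widehat\Phi(\xi):=\int\Phi(x)e^{-ix\xi}\,dx=Ce^{-\gamma\xi^2}\prod_{k\ge1}\frac1{1+\delta_k^2\xi^2}, \tag{2.7}
\]
where \(C>0\), \(\gamma,\delta_k\ge0\) and \(0<\gamma+\sum_k\delta_k^2<\infty\). Second, a linear combination of \(N\) translates of a Pólya frequency function changes sign at most \(N-1\) times (Karlin, 1968, Chapter 5).

In this subsection \(\Phi\) is a Pólya frequency function that satisfies (2.1). The next lemma says that \(K\) is extended totally positive in the sense of Karlin (1968). We include a proof of the form that we need.

**Lemma 2.4.** *Let \(X,Y\in\mathbb R^N\).*

*(a) A non-zero \(u\in V(X)\) has at most \(N-1\) real zeros, counted with multiplicity.*

*(b) The matrix of inner products between the standard bases of \(V(X)\) and \(V(Y)\) has a positive determinant.*

**Proof.** (a) Call a function *admissible* if it is a linear combination of \(\Psi^{(l)}(\cdot-z_j)\), \(l<\nu_j\), for some smooth Pólya frequency function \(\Psi\). Such a function is a pointwise limit of combinations of \(N\) translates of \(\Psi\), so it changes sign at most \(N-1\) times. Suppose that \(u\) has at least \(N\) zeros, and select finitely many whose orders sum to at least \(N\). We construct an admissible function with at least \(N\) sign changes.

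As \(\mu\) has finite moments, either \(\gamma>0\) or infinitely many \(\delta_k\) are positive. Let \(y\) be a selected zero and write \(u(y+x)=cx^m+O(x^{m+1})\) with \(c\neq0\).

If \(\gamma>0\), define \(u_\varepsilon\) by \(\widehat u_\varepsilon=e^{\varepsilon\xi^2}\widehat u\) for \(0<\varepsilon<\gamma/2\). This function is admissible by (2.7), and
\[
u_\varepsilon=\sum_{j=0}^m\frac{(-\varepsilon)^j}{j!}u^{(2j)}+O(\varepsilon^{m+1})
\]
uniformly. Hence \(\varepsilon^{-m/2}u_\varepsilon(y+2\sqrt\varepsilon x)\to cH_m(x)\), where \(H_m\) is the Hermite polynomial. Since \(H_m\) has \(m\) simple real zeros, \(u_\varepsilon\) changes sign at least \(m\) times near \(y\) when \(\varepsilon\) is small.

Otherwise we can take \(\delta=\delta_k>0\) arbitrarily small. The function \(u-\delta^2u''\) is admissible, as the operation removes one factor from (2.7). Simple zeros persist under this perturbation. If \(m\ge2\), then
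\[
\delta^{-m}(u-\delta^2u'')(y+\delta x)\to cx^{m-2}\big(x^2-m(m-1)\big)
\]
locally in \(C^1\). The zero at \(y\) is thus replaced by two simple zeros and a zero of order exactly \(m-2\) at \(y\). Finitely many repetitions make all the selected zeros simple.

(b) Consider first the Newton bases. The determinant is continuous in \((X,Y)\) and positive for \(X=Y\). It never vanishes, because an element of \(V(X)\) orthogonal to \(V(Y)\) has \(N\) zeros. It is therefore always positive. If the entries of a configuration are in non-decreasing order, its Newton and standard bases are related by a triangular matrix with positive diagonal. \(\square\)

By part (a), \(\Phi^{(l)}\) has at most \(l\) zeros. Hence \(\Phi>0\) on \(\mathbb R\) and \(\Phi'<0\) on \((0,\infty)\). Each derivative tends to zero and has eventually a constant sign, which must be opposite to that of the next derivative. Therefore, for every \(l\),
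\[
(-1)^l\Phi^{(l)}(L)>0\quad\text{for all sufficiently large }L. \tag{2.8}
\]

This implies that it is not optimal for two clusters to drift apart.

**Lemma 2.5.** *For all \(N_1,N_2\ge1\) we have \(m_{N_1+N_2}<\lambda_{N_1}+\lambda_{N_2}\).*

**Proof.** Let \(X_L\) consist of \(N_1\) copies of \(0\) and \(N_2\) copies of \(L\). The Gram matrix of its standard basis is \(\Gamma_0+E\). Here \(\Gamma_0\) is block diagonal and independent of \(L\), and the entries of \(E\) are \(O(\Phi(L)^{3/4})\) by (2.4). Expanding the inverse to first order and using (2.3) yields
\[
M(X_L)=\lambda_{N_1}+\lambda_{N_2}-2\int F_{N_1}(\xi)F_{N_2}(\xi)e^{iL\xi}\,d\mu(\xi)+O\big(\Phi(L)^{3/2}\big).
\]
By the Christoffel–Darboux formula and the symmetry of \(\mu\), the polynomial \(F_N\) is a multiple of \(p_n(\xi)/\xi\), where \(n\) is the odd number in \(\{N-1,N\}\). Thus \(F_N(\xi)=\lambda_N\prod_i(1-\xi^2/\xi_i^2)\) for some real \(\xi_i\). It follows that the integral equals
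\[
\lambda_{N_1}\lambda_{N_2}\sum_l\beta_l\Phi^{(2l)}(L),
\]
a finite sum with \(\beta_0=1\) and \(\beta_l\ge0\). By (2.8) this is at least \(\Phi(L)\) for large \(L\), and so it dominates the error term. \(\square\)

The next lemma describes the functions that arise at extrema of \(M\).

**Lemma 2.6.** *Let \(z_1<\dots<z_r\), let \(\nu_j\ge0\) be integers, and let \(V\) be the span of \(k_{z_j}^{(l)}\) for \(l<\nu_j\). Suppose that \(f\in V\) and that \(g=1-f\) has a zero of order at least \(\nu_j+1\) at each \(z_j\). Then \(\nu_j\ge1\) for every \(j\).*

*Furthermore, let \(c_j\) be the coefficient of \(k_{z_j}^{(\nu_j-1)}\) in \(f\), let \(R_j\) be the component of \(k_{z_j}^{(\nu_j)}\) orthogonal to \(V\), and set*
\[
d_j=g^{(\nu_j+1)}(z_j),\qquad G_{ij}=\langle R_i,R_j\rangle_K,\qquad\sigma_j=(-1)^{\sum_{i>j}(\nu_i+1)}.
\]
*Then*
\[
Gc=d,\qquad\sigma_jc_j>0,\qquad\sigma_jd_j>0,\qquad(-1)^{i+j}\sigma_i\sigma_jG_{ij}>0. \tag{2.9}
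\]

**Proof.** Put \(c_j=0\) if \(\nu_j=0\). By translation invariance the derivative of the function \(k_z^{(l)}\) is \(-k_z^{(l+1)}\). Hence \(-f'\) differs from \(\sum_jc_jk_{z_j}^{(\nu_j)}\) by an element of \(V\). Moreover, \(f'\) has a zero of order at least \(\nu_j\) at \(z_j\), which means that it is orthogonal to \(V\). Therefore
\[
-f'=\sum_jc_jR_j\qquad\text{and}\qquad(Gc)_i=\langle k_{z_i}^{(\nu_i)},-f'\rangle_K=d_i.
\]
Note that \(f'\ne0\), since \(f(z_1)=1\) and \(f\) vanishes at infinity.

Let \(X^+\) have nodes \(z_j\) with multiplicities \(\nu_j+1\), and let \(n=\sum_j(\nu_j+1)\). Then \(f'\in V(X^+)\). By Rolle's theorem \(f'\) has at least \(n-1\) zeros, which is the most that Lemma 2.4(a) permits. So \(g\) has no zeros other than the \(z_j\), and their orders are exactly \(\nu_j+1\). As \(g\to1\) at \(+\infty\), the sign of \(g\) immediately to the right of \(z_j\) is \(\sigma_j\). Thus \(\sigma_jd_j>0\).

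Let \(Z\in\mathbb R^{n-1}\) list the zeros of \(f'\). Let \(A\) be the \((n-1)\times n\) matrix of inner products between the standard bases of \(V(Z)\) and \(V(X^+)\), and let \(A_p\) be \(A\) without its \(p\)th column. The column of \(k_{z_j}^{(\nu_j)}\) has index \(p(j)=\sum_{i\le j}(\nu_i+1)\). Deleting it leaves a standard basis, so \(\det A_{p(j)}>0\) by Lemma 2.4(b).

The coefficient vector of \(-f'\) lies in the kernel of \(A\), and is therefore a non-zero multiple of \(((-1)^p\det A_p)_p\). As \((-1)^{p(j)}=(-1)^n\sigma_j\), the numbers \(\sigma_jc_j\) are non-zero and have a common sign. In particular \(\nu_j\ge1\). The sign is positive because \(\sum_jc_jd_j=\|f'\|_K^2>0\).

Finally, form two lists by appending \(k_{z_i}^{(\nu_i)}\) and \(k_{z_j}^{(\nu_j)}\), respectively, to the standard basis of \(V\). By the Schur complement formula, \(G_{ij}\) has the sign of the determinant of inner products between these lists. The first list is brought to standard order by \(\sum_{l>i}\nu_l\) transpositions, which contribute the sign \((-1)^{r-i}\sigma_i\). The second likewise contributes \((-1)^{r-j}\sigma_j\). Lemma 2.4(b) now gives the last inequality in (2.9). \(\square\)

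**Theorem 2.7.** *Let \(\Phi\) be a Pólya frequency function that satisfies (2.1), and let \(N\ge2\). Then*
\[
\lambda_N\le M(X)<N\quad\text{for every }X\in\mathbb R^N,
\]
*with equality on the left if and only if all entries of \(X\) coincide. Moreover,*
\[
\big\{\|1\|^2_{H_K(\Omega)}:\Omega\subset\mathbb R\text{ has exactly }N\text{ points}\big\}=(\lambda_N,N).
\]

**Proof.** *Step 1: a minimiser of \(M\) has only one node.* Suppose that \(M(X)=m_N\), and put \(f=f_X\) and \(g=1-f\). Let \(z_1<\dots<z_r\) be all the real zeros of \(g\), with exact orders \(\nu_j+1\). They form a configuration \(X^+\in\mathbb R^n\) which contains \(X\). Then \(f=f_{X^+}\), and \(X^+\) minimises \(M\) on \(\mathbb R^n\) because \(m_n\ge m_N\).

Since \(f^{(\nu_j+1)}(z_j)\ne0\), Lemma 2.3 applied to \(X^+\) shows that the coefficient of \(k_{z_j}^{(\nu_j)}\) in \(f\) is zero. Hence Lemma 2.6 applies, and we use its notation.

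Assume that \(r\ge2\). Set \(y_j=(-1)^jc_j\) and \(b=Gy\). By (2.9) every product \(y_iy_jG_{ij}\) is positive, and so is every ratio \(d_j/c_j\). Therefore
\[
y^{\mathsf T}Gy>\sum_{i,j}(-1)^{i+j}y_iy_jG_{ij}=c^{\mathsf T}Gc=\sum_jc_jd_j=\sum_j\frac{d_j}{c_j}y_j^2 .
\]
The Cauchy–Schwarz inequality gives
\[
(y^{\mathsf T}Gy)^2=\Big(\sum_jy_jb_j\Big)^2\le\Big(\sum_j\frac{d_j}{c_j}y_j^2\Big)\Big(\sum_j\frac{c_j}{d_j}b_j^2\Big).
\]
Together these two estimates imply that
\[
\sum_j\frac{c_j}{d_j}b_j^2>y^{\mathsf T}Gy. \tag{2.10}
\]

Let \(h=\sum_jy_jR_j\). Then \(\langle f,h\rangle_K=0\) and \(\|h\|_K^2=y^{\mathsf T}Gy\). Also \(h^{(l)}(z_j)=0\) for \(l<\nu_j\), and \(h^{(\nu_j)}(z_j)=b_j\). For small \(t\), let \(X_t\in\mathbb R^n\) have nodes \(z_j(t)=z_j+tb_j/d_j\) with multiplicities \(\nu_j+1\). Taylor's formula gives
\[
(g-th)^{(l)}(z_j(t))=\begin{cases}O(t^2)&\text{if }l=\nu_j,\\[2pt]-\dfrac{b_j^2}{2d_j}t^2+O(t^3)&\text{if }l=\nu_j-1,\\[6pt]O(t^3)&\text{if }l<\nu_j-1.\end{cases}
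\]
Let \(q_t\in V(X_t)\) interpolate these values, so that \(f+th+q_t=1\) on \(X_t\). The Gram matrices of the standard bases are uniformly invertible for small \(t\), and hence \(\|q_t\|_K=O(t^2)\). By (2.2), \(q_t^{(l)}(z_j)=q_t^{(l)}(z_j(t))+O(t^3)\). Expanding \(f\) in the standard basis of \(V\), we obtain
\[
\langle f,q_t\rangle_K=-\frac{t^2}2\sum_j\frac{c_j}{d_j}b_j^2+O(t^3).
\]
Consequently,
\[
M(X_t)\le\|f+th+q_t\|_K^2=m_N+t^2\Big(y^{\mathsf T}Gy-\sum_j\frac{c_j}{d_j}b_j^2\Big)+O(t^3).
\]
By (2.10) this is less than \(m_N\) for small \(t\ne0\), which contradicts \(m_n\ge m_N\). Hence \(r=1\).

*Step 2: the minimum is attained.* We prove by induction that \(m_N=\lambda_N\), starting from \(m_1=\lambda_1=1\). Lemma 2.1 applied to a minimising sequence gives \(m_N=\sum_{i=1}^qM(Y_i)\), where \(Y_i\in\mathbb R^{N_i}\) and \(\sum_iN_i=N\). If \(q\ge2\), subadditivity and the induction hypothesis yield
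\[
m_N\ge m_{N_1}+m_{N-N_1}=\lambda_{N_1}+\lambda_{N-N_1},
\]
contrary to Lemma 2.5. So \(q=1\) and the minimum is attained. Step 1 gives the lower bound and its case of equality.

*Step 3: \(M\) has no maximiser.* Suppose that \(X\) maximises \(M\) on \(\mathbb R^N\). Let it have nodes \(z_j\) with multiplicities \(\nu_j\), put \(f=f_X\), and let \(c_j\) be as in Lemma 2.3.

If some \(c_j\) were zero, removing one copy of \(z_j\) would not change the interpolant. Adding instead a point at which \(f\ne1\) would then strictly increase \(M\), by uniqueness of the minimal-norm interpolant. Hence every \(c_j\) is non-zero, and \(f^{(\nu_j)}(z_j)=0\) by Lemma 2.3. Thus Lemma 2.6 applies again.

If all nodes are simple, then \(\sigma_j=1\) and so \(c_j>0\) for all \(j\). This is impossible, because it gives
\[
0=f'(z_N)=\sum_{j<N}c_j\Phi'(z_N-z_j)<0.
\]
So some node \(z=z_j\) has multiplicity \(\nu\ge2\). Obtain \(X_t\) by replacing two copies of \(z\) with \(z-t\) and \(z+t\). If \(\mathbf z\) stands for the remaining \(\nu-2\) copies, then \(V(X_t)\) contains
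\[
\begin{aligned}
\frac{(\nu-2)!}{2}\big(k[\mathbf z,z-t]+k[\mathbf z,z+t]\big)&=k_z^{(\nu-2)}+\frac{t^2}{\nu(\nu-1)}k_z^{(\nu)}+o(t^2),\\
(\nu-1)!\,k[\mathbf z,z-t,z+t]&=k_z^{(\nu-1)}+\frac{t^2}{\nu(\nu+1)}k_z^{(\nu+1)}+o(t^2).
\end{aligned}
\]
Substitute these functions for \(k_z^{(\nu-2)}\) and \(k_z^{(\nu-1)}\) in the expansion of \(f\), and call the result \(u_t\in V(X_t)\). On a divided difference \(s\) equals one if the order is zero and vanishes otherwise, so \(s(u_t)=s(f)\). Because \(f^{(\nu)}(z)=0\) and \(f^{(\nu+1)}(z)=-d_j\), inequality (2.5) gives
\[
M(X_t)\ge M(X)+\frac{2c_jd_j}{\nu(\nu+1)}t^2+o(t^2).
\]
As \(c_jd_j>0\), this contradicts maximality.

*Step 4: conclusion.* Let \(S_N=\sup_{\mathbb R^N}M\), so that \(S_1=1\). Sending all points apart shows that \(S_N\ge N\). Lemma 2.1 applied to a maximising sequence gives \(S_N=\sum_{i=1}^qM(Y_i)\), and \(q\ge2\) by Step 3. By induction \(S_N=N\), and this value is not attained.

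Finally, the set \(\{x_1<\dots<x_N\}\) is connected. On it the continuous function \(M\) lies strictly between \(\lambda_N\) and \(N\), and comes arbitrarily close to both. \(\square\)

**Corollary 2.8.** *Let \(\Phi\) be a Pólya frequency function that satisfies (2.1), and let \(\alpha\ne0\) and \(B\ge1\). Among all \(f\) with \(\|f\|_K\le B|\alpha|\), the largest number of real solutions of \(f(x)=\alpha\), counted with multiplicity, is*
\[
\max\{N:\lambda_N\le B^2\}.
\]

**Proof.** Apply Theorem 2.7 to \(f/\alpha\). The maximum is finite by Proposition 2.2 and is attained by \(\alpha f_{(0,\dots,0)}\). \(\square\)

Note that \(\lambda_N\) does not change when \(\Phi\) is dilated, so the bounds hold for all length-scales at once. The upper bound also survives, in non-strict form, for every even continuous Pólya frequency function with \(\Phi(0)=1\). To see this, multiply (2.7) by \(e^{-\varepsilon\xi^2}\), renormalise, and let \(\varepsilon\to0\) in (1.1). This covers the Matérn kernels of half-integer order.

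### 2.3 Exponentially Decaying Spectral Densities

Other kernels can be treated by comparison with powers of the hyperbolic secant. Below \((x)_k\) is the rising factorial and \(n=\lceil N/2\rceil\).

**Lemma 2.9.** *Let \(\beta>0\). Then \(\Phi=\operatorname{sech}^\beta\) is a Pólya frequency function, and for \(X=(0,\dots,0)\in\mathbb R^N\),*
\[
f_X=\operatorname{sech}^\beta\,\sum_{k<n}\frac{(\beta/2)_k}{k!}\tanh^{2k}
\qquad\text{and}\qquad
\lambda_N=\sum_{k<n}\frac{(1/2)_k(\beta/2)_k}{k!\,((\beta+1)/2)_k}\sim\frac{\log N}{\widehat\Phi(0)}.
\]

**Proof.** The Fourier transform is a multiple of \(|\Gamma((\beta+i\xi)/2)|^2\), and hence of \(\prod_{k\ge0}(1+\xi^2/(\beta+2k)^2)^{-1}\). This has the form (2.7).

The identity \(\cosh(x-y)=\cosh x\cosh y\,(1-\tanh x\tanh y)\) and the binomial series show that
\[
e_l=\sqrt{(\beta)_l/l!}\;\operatorname{sech}^\beta\tanh^l,\qquad l\ge0,
\]
is an orthonormal basis of the RKHS. Since \(e_l\) has a zero of exact order \(l\) at the origin, the condition \(f=1\) on \(X\) fixes precisely the first \(N\) coefficients of \(f\). Thus \(f_X\) is the truncation of the expansion \(1=\operatorname{sech}^\beta(1-\tanh^2)^{-\beta/2}\).

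Its squared norm is the stated sum, because \((x)_{2k}=4^k(x/2)_k((x+1)/2)_k\). The \(k\)th term is asymptotic to
\[
\frac{\Gamma((\beta+1)/2)}{\sqrt\pi\,\Gamma(\beta/2)\,k}=\frac1{k\,\widehat\Phi(0)}.\qquad\square
\]

**Theorem 2.10.** *Let \(\Phi\) be non-negative and integrable and satisfy (2.1). Suppose that \(\widehat\Phi>0\) and \(\log\widehat\Phi(\xi)\sim-a|\xi|\) as \(|\xi|\to\infty\) for some \(a>0\). Then*
\[
m_N\sim\lambda_N\sim\frac{2a}{\pi\widehat\Phi(0)}\log N\qquad\text{as }N\to\infty.
\]

**Proof.** For a weight \(W\), write \(Q_W(f)=\frac1{2\pi}\int|\widehat f|^2W\,d\xi\). Let \(W=\widehat\Phi(0)/\widehat\Phi\). The RKHS consists of the continuous \(f\in L^2(\mathbb R)\) with \(Q_W(f)<\infty\), and \(Q_W(f)=\widehat\Phi(0)\|f\|_K^2\) (Wendland, 2005, Theorem 10.12).

The corresponding weight of \(\operatorname{sech}^\beta(\pi x/(2b))\) is
\[
W_{\beta,b}(\xi)=\prod_{k\ge0}\Big(1+\frac{(2b\xi/\pi)^2}{(\beta+2k)^2}\Big).
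\]
It equals \(\cosh(b\xi)\) for \(\beta=1\) and decreases to one, locally uniformly, as \(\beta\to\infty\). By Theorem 2.7 and Lemma 2.9, for any fixed \(\beta\) and \(b\),
\[
\min\{Q_{W_{\beta,b}}(f): f=1\text{ on some }X\in\mathbb R^N\}\sim\frac{2b}{\pi}\log N. \tag{2.11}
\]

Let \(0<b<a\) and \(\varepsilon>0\). We have \(W\ge1\) because \(\Phi\ge0\), and \(W(\xi)\ge\cosh(b\xi)\) for large \(|\xi|\). Hence \(W_{\beta,b}\le(1+\varepsilon)W\) on \(\mathbb R\) for a sufficiently large \(\beta\). Using (2.11) and letting \(b\to a\) and \(\varepsilon\to0\), we get
\[
\liminf_{N\to\infty}\frac{\widehat\Phi(0)m_N}{\log N}\ge\frac{2a}\pi.
\]

Now let \(b>a\) and \(\beta=1\). Let \(A_N\) be the minimum in (2.11) and \(f_N\) the minimiser given by Lemma 2.9. Put \(u=\pi x/(2b)\). The coefficients \((1/2)_k/k!\) decrease, and so
\[
0\le1-f_N(x)\le\tanh^{2n}u\le\exp(-ne^{-2|u|}).
\]
For every \(\eta\in(0,1)\), it follows that \(f_N\to1\) uniformly on \(|x|\le(1-\eta)(b/\pi)\log n\). Since also \(\|f_N\|_{L^2}^2\le A_N\), we conclude that \(\|f_N\|_{L^2}^2\sim A_N\).

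The weight \(W\) is continuous, equals one at the origin and is \(O(\cosh(b\xi))\). Hence there is \(C\) such that \(W(\xi)\le1+\varepsilon+C(\cosh(b\xi)-1)\) for all \(\xi\). Therefore
\[
\widehat\Phi(0)\lambda_N\le Q_W(f_N)\le(1+\varepsilon)\|f_N\|_{L^2}^2+C\big(A_N-\|f_N\|_{L^2}^2\big)=(1+\varepsilon+o(1))A_N.
\]
Letting \(b\to a\) and \(\varepsilon\to0\), and recalling that \(m_N\le\lambda_N\), completes the proof. \(\square\)

## 3 Examples

The Gaussian \(\Phi(x)=\exp(-x^2)\) is a Pólya frequency function. Its RKHS has the orthonormal basis \(\sqrt{2^l/l!}\,x^le^{-x^2}\) (Steinwart et al., 2006). Arguing as in Lemma 2.9, with \(n=\lceil N/2\rceil\), we find that the extremal function and its squared norm are
\[
e^{-x^2}\sum_{k<n}\frac{x^{2k}}{k!}\qquad\text{and}\qquad\lambda_N=\sum_{k<n}\frac1{4^k}\binom{2k}k=\frac{2n}{4^n}\binom{2n}n.
\]
The sequence \(\lambda_{2n}^2/(4n-1)\) tends to \(1/\pi\) by Stirling's formula. It is decreasing, as the ratio of consecutive terms is \(1-1/(16n^3+12n^2)\). Theorem 2.7 therefore gives
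\[
\sqrt{\frac{2N-1}\pi}<\|1\|_{H_K(\Omega)}^2<N
\]
for every set of \(N\ge2\) points and every length-scale. For \(\alpha\ne0\) it follows that
\[
\#\{x\in\mathbb R:f(x)=\alpha\}<\frac\pi2\Big(\frac{\|f\|_K}{\alpha}\Big)^4+\frac12,
\]
and \(\pi/2\) cannot be replaced by a smaller constant. In statistical terms, any \(N\ge2\) distinct observations of a process with Gaussian covariance yield a strictly better linear unbiased estimator of its mean than do its value and first \(N-1\) derivatives at one point.

The inverse quadratic \(\Phi(x)=1/(1+x^2)\) is not a Pólya frequency function. Since \(\widehat\Phi(\xi)=\pi e^{-|\xi|}\), Theorem 2.10 applies and gives \(m_N\sim(2/\pi^2)\log N\). The largest number of solutions of \(f(x)=1\) among functions of norm at most \(B\) is thus
\[
\exp\Big(\Big(\frac{\pi^2}2+o(1)\Big)B^2\Big)\qquad\text{as }B\to\infty,
\]
compared with \((\pi/2+o(1))B^4\) for the Gaussian. We do not know whether \(m_N=\lambda_N\) holds for every \(N\) in the case of the inverse quadratic.

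Total positivity cannot be dropped from Theorem 2.7. The upper bound fails for \(N=2\) whenever \(\Phi\) takes a negative value, because \(M(0,x)=2/(1+\Phi(x))\) for \(x\neq0\). The lower bound can fail even when \(\Phi\ge0\). Consider
\[
\Phi(x)=e^{-\varepsilon x^2}\cos^2(x/2).
\]
As \(\varepsilon\to0\), the spectral moments \(\mu_2\) and \(\mu_4\) tend to \(1/2\), so that \(\lambda_3=\mu_4/(\mu_4-\mu_2^2)\to2\). On the set \(\{-2\pi,0,2\pi\}\), however, the kernel coincides with a Gaussian, and
\[
M(-2\pi,0,2\pi)=1+\frac{2}{(1+e^{-4\pi^2\varepsilon})^2}\to\frac32.
\]

Finally, the question is specific to one dimension. For the Gaussian kernel on \(\mathbb R^2\), the function \(e^{\rho^2}K(\cdot,0)\) equals one on the whole circle of radius \(\rho\), and its norm tends to one as \(\rho\to0\).

## References

Barrar, R. B. and Loeb, H. L. (1976). Multiple zeros and applications to optimal linear functionals. *Numerische Mathematik*, 25:251–262.

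Barrar, R. B., Loeb, H. L., and Werner, H. (1974). On the existence of optimal integration formulas for analytic functions. *Numerische Mathematik*, 23:105–117.

Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problems. arXiv:2101.11968.

Karlin, S. (1968). *Total Positivity, Volume I*. Stanford University Press.

Karvonen, T. (2021). On non-inclusion of certain functions in reproducing kernel Hilbert spaces. arXiv:2102.10628, version of February 2021.

Karvonen, T. (2026). Bumps and polynomials in RKHSs of translation-invariant kernels. arXiv:2102.10628, version of August 2026.

Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Leinster, T. (2013). The magnitude of metric spaces. *Documenta Mathematica*, 18:857–905.

Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation*, 32(2):307–338.

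Pramanick, S. and Karvonen, T. (2026). Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.

Schoenberg, I. J. (1951). On Pólya frequency functions. I. The totally positive functions and their Laplace transforms. *Journal d'Analyse Mathématique*, 1:331–374.

Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10):4635–4643.

Sun, H.-W. and Zhou, D.-X. (2008). Reproducing kernel Hilbert spaces associated with analytic translation-invariant Mercer kernels. *Journal of Fourier Analysis and Applications*, 14(1):89–101.

Vallejos, R. and Osorio, F. (2014). Effective sample size of spatial process models. *Spatial Statistics*, 9:66–92.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

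Xu, W. and Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA Journal on Uncertainty Quantification*, 5(1):138–175.
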